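\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\one}{\mathbf 1}
\begin{document}

\begin{center}
{\Large\bf Unbiased $U$-statistics from design weights alone\\ in complex surveys}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\quad
Jackknife empirical likelihood methods for surveys treat a $U$-statistic of degree $m$ using only the design weights of the sampled units. We ask whether any estimator based on this information can be design unbiased. Under Rao--Sampford sampling none can be when $m\ge2$, but an explicit formula comes exponentially close. It multiplies the relative bias of the product weights by a factor of modulus at most $(2n+1)^{m-2}\beta^{n-m+1}$, where $n$ is the sample size and $\beta$ is the largest inclusion probability. This rate is optimal up to a constant factor in the base. We then show that the obstruction belongs to the design. If $n>m$ and either $n$ is large or $\beta$ is small, an exponentially small change of the design preserves the sample size and all inclusion probabilities, and makes exact unbiasedness possible. In particular, the Horvitz--Thompson estimator then has an exactly unbiased, nonnegative variance estimator that uses no joint inclusion probabilities.

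\medskip
\noindent{\bf Keywords}\quad
$U$-statistic; Rao--Sampford sampling; Design weight; Jackknife pseudo-value; Variance estimation.

\section{Introduction}

Many parameters of a finite population, such as the variance and the probability weighted moments, are averages of a kernel over groups of $m$ units. With independent data the corresponding $U$-statistic is unbiased (Halmos, 1946), and the jackknife empirical likelihood of Jing et al.\ (2009) and its Bayesian version (Cheng and Zhao, 2019) start from this fact. Shang and Chen (2023a,b) carried both methods to unequal probability sampling and examined them under the design of Rao (1965) and Sampford (1967). They take the sample $U$-statistic to be unbiased and attach one design weight to each pseudo-value. This matches what a survey file usually contains. The standard unbiased estimator, however, needs joint inclusion probabilities, and these depend on the weights of all units in the frame. It is therefore natural to ask whether the sampled weights alone permit unbiased estimation.

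The closest earlier work concerns the variance of the Horvitz--Thompson estimator, a problem of degree two. Hartley and Rao (1962) and Asok and Sukhatme (1976) expanded joint inclusion probabilities for large populations. H\'ajek (1964), Berger (1998), Deville (1999) and Brewer and Donadio (2003) developed approximations and estimators from first-order probabilities. Matei and Till\'e (2005) and Haziza et al.\ (2008) compared many such formulas, the latter under Rao--Sampford sampling. Recent work on pairwise losses still refers to the Hartley--Rao approximation for this design (Davy et al., 2026). These formulas are supported by asymptotic expansions, models or simulation. We know of no exponentially small bias bound for them, and of no lower bound on the attainable bias.

Exact unbiasedness is known when some requirement on the design is dropped. Product weights are unbiased under Poisson sampling, whose sample size is random. Raj (1956) and Murthy (1957) treated successive sampling, and Ting (2017) treated adaptive threshold sampling, but these schemes do not deliver prescribed inclusion probabilities at a fixed sample size. The scheme of Midzuno (1952) does so only when the probabilities are nearly equal.

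This article answers the question for fixed-size sampling without replacement with prescribed inclusion probabilities. Section 2 defines the new weights. Section 3 gives the upper and lower bounds under Rao--Sampford sampling, and the design under which the bias vanishes. Section 4 contains two examples, Section 5 applies the results to variance estimation and pseudo-values, and Section 6 concludes. The proofs are in the Appendix.

\section{Methodology}

Let $U=\{1,\dots,N\}$ and let $\pi_1,\dots,\pi_N\in(0,1)$ have sum $n$. Put
\[
d_i=1/\pi_i,\qquad q_i=1-\pi_i,\qquad \lambda_i=\pi_i/q_i,\qquad \beta=\max_{i\in U}\pi_i .
\]
For any family $(x_i)$ and any set $S$, write $x(S)=\sum_{i\in S}x_i$ and $x^S=\prod_{i\in S}x_i$. The Rao--Sampford design is
\[
p(s)=q(s)\lambda^s/Z,\qquad |s|=n,
\]
where $Z$ is the normalizing constant. Its inclusion probabilities are the $\pi_i$. We write $E_p$ for expectation under $p$, and $\Pi_J=\sum_{s\supset J}p(s)$ for a joint inclusion probability.

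Let $h$ be a symmetric kernel of degree $m$, with $2\le m<n$ unless stated otherwise. The parameter is
\[
\theta=\binom Nm^{-1}\sum_{J\subset U,\,|J|=m}h_J,\qquad h_J=h\big((y_j)_{j\in J}\big).
\]
An estimator is called \emph{sample-only} if it is a function of $N$, $s$ and $(y_i,\pi_i)_{i\in s}$, the same function being used for every population. We construct estimators of the form
\begin{equation}\label{est}
\hat\theta=\binom Nm^{-1}\sum_{J\subset s,\,|J|=m}G_J(s)\,d^J h_J .
\end{equation}
Their bias is
\[
E_p\hat\theta-\theta=-\binom Nm^{-1}\sum_{|J|=m}b_Jh_J,\qquad
b_J=1-d^J\sum_{s\supset J}p(s)G_J(s).
\]
For the product weights, $G_J=1$, the relative bias $b_J$ equals
\[
\delta_J=1-\Pi_J/\pi^J .
\]
This is typically of order $1/n$. For instance, $\sum_{j\ne i}\pi_j\delta_{ij}=q_i$ because the sample size is fixed.

\subsection{Weights for kernels of degree two}

For $m=2$ we propose
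\begin{equation}\label{G2}
G_{ij}(s)=1+q_iq_j\int_0^1\prod_{l\in s\setminus\{i,j\}}(1-tq_l)\,dt .
\end{equation}
To see why, note that $\delta_{ij}$ is a multiple of $\sum_R\lambda^R$, where $R$ runs over sets of $n-1$ units other than $i$ and $j$ (Lemma \ref{lemZ}). A sample containing $i$ and $j$ shows only $n-2$ such units. The identity
\[
\sum_{k\in R}q_k\int_0^1\prod_{l\in R\setminus\{k\}}(1-tq_l)\,dt=1-\pi^R
\]
divides all but a fraction $\pi^R$ of $\lambda^R$ among the members of $R$, as in Owen's (1972) integral for the Shapley value. The share of unit $k$ depends on that unit only through the factor $q_k\lambda_k=\pi_k$. The total of these factors over the unsampled units is known, since it equals $n-\pi(s)$.

\subsection{Weights for kernels of general degree}

Let $[z^r]$ denote the coefficient of $z^r$ in a power series, and put
\[
\xi_l(t,z)=1-\frac{e^{tz\pi_l}-1}{z\lambda_l},\qquad
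F_J(z)=\frac{\prod_{j\in J}(q_j+\pi_jz)}{(1-z)^2}.
\]
For every nonempty $J\subset s$ define
\begin{equation}\label{G}
G_J(s)=1+[z^{|J|-2}]\,F_J(z)H_J(s,z),\qquad
H_J(s,z)=\int_0^1e^{tzq(s)}\,\xi^{s\setminus J}(t,z)\,dt .
\end{equation}
This is a polynomial in the sampled inclusion probabilities. It equals $1$ when $|J|=1$ and reduces to (\ref{G2}) when $|J|=2$. From now on $\hat\theta$ and $b_J$ refer to (\ref{G}), and
\[
\eta=(2n+1)^{m-2}\beta^{\,n-m+1}.
\]

\section{Main results}

We first keep the Rao--Sampford design and then allow it to change. All the bounds hold in finite samples.

\subsection{Estimation under the Rao--Sampford design}

The upper bound needs no regularity condition.

\begin{thm}\label{thm1}
For every $J$ with $|J|=m$ we have $0\le\delta_J<1$ and
\[
|b_J|\le\eta\,\delta_J .
\]
If $m=2$, then $0\le b_J\le\beta^{n-1}\delta_J$. Moreover, $|G_J(s)-1|\le 6^m/q(s\setminus J)$ for every sample $s\supset J$.
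\end{thm}

Thus the bias of $\hat\theta$ is at most $\eta$ times the population mean of $|h_J|$. If that mean is bounded and $\beta$ stays away from $1$, the last assertion shows that $\hat\theta$ differs from the product-weighted estimator by $O_p(1/n)$. The correction therefore costs nothing at the scale $n^{-1/2}$.

For the lower bound we assume the following.

\medskip
\noindent{\bf (C1)}\quad There are values $a_j^0,a_j^1$, $1\le j\le m$, such that
\[
D=\sum_{\sigma\in\{0,1\}^m}(-1)^{\sigma_1+\dots+\sigma_m}h(a_1^{\sigma_1},\dots,a_m^{\sigma_m})\ne0 .
\]
Condition (C1) says that $h$ is not a sum of functions of fewer than $m$ arguments. It holds for the kernels $(x-y)^2/2$ and $\max(x,y)/2$.

\begin{thm}\label{thm2}
Assume {\rm(C1)} and $N\ge2n+m$, and let $f=n/N$. For every sample-only estimator $\tilde\theta$ there is a population with all $\pi_i\in\{f/2,f,3f/2\}$, and all $y_i$ among the values in {\rm(C1)}, for which
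\[
|E_p\tilde\theta-\theta|\ge\frac{|D|}{n(2N)^m}\Big(\frac f{66}\Big)^{n-1}.
\]
The bound still holds if $\tilde\theta$ may also use the design weights of a simple random sample of $m-2$ unsampled units. With $m-1$ such extra weights, an exactly unbiased estimator exists.
\end{thm}

On these populations $\beta\le3f/2$. For fixed $f$ and $n\to\infty$, the $n$th root of the minimax bias therefore lies asymptotically between $f/66$ and $3f/2$.

\subsection{Exactly unbiased estimation under a modified design}

Fix $\bar\beta\in(0,1)$ and consider the following condition, in which $\kappa>0$ is a constant.

\medskip
\noindent{\bf (C2)}\quad $\beta\le\bar\beta$ and $\beta\le\kappa n$.

\medskip
\noindent For $n\ge1/\kappa$ the second inequality is automatic. For smaller $n$ it asks that the inclusion probabilities be small. Neither a lower bound on the $\pi_i$ nor a bound on their ratios is imposed.

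\begin{thm}\label{thm3}
{\rm(a)} There are constants $\kappa,C>0$, depending only on $m$ and $\bar\beta$, and functions $G_J^*(s)$ of $J$ and $(\pi_i)_{i\in s}$ alone, with the following property. Whenever $n>m$ and {\rm(C2)} holds, there is a design $p^*$ of fixed size $n$ without replacement, with inclusion probabilities exactly $\pi_1,\dots,\pi_N$, such that
\begin{equation}\label{exact}
\sum_{s\supset J}p^*(s)G_J^*(s)=\pi^J\qquad\text{for all $J$ with }1\le|J|\le m .
\end{equation}
For all such $J$ and all samples $s\supset J$,
\[
G_J^*(s)>0,\qquad |G_J^*(s)-G_J(s)|\le C\eta,\qquad \Big|\frac{p^*(s)}{p(s)}-1\Big|\le Cn^m\eta .
\]
In particular, the sample-only estimator $\hat\theta^*$ obtained by using $G_J^*$ in {\rm(\ref{est})} is exactly unbiased under $p^*$ for every kernel and every $y$.

{\rm(b)} The restriction $n>m$ is necessary. If $n=m$, $N>2n$ and {\rm(C1)} holds, then no assignment of size-$n$ designs to the vectors of inclusion probabilities with $\beta\le2n/N$ admits an unbiased sample-only estimator.
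\end{thm}

The agency needs the frame to draw from $p^*$, as it does for $p$. The analyst needs only the sample.

\section{Numerical examples}

The figures in this section come from exact calculation.

\subsection*{Example 4.1: a sample of three units}

Let $N=10$ and $n=3$, with two units having $\pi_i=1/2$ and eight having $\pi_i=1/4$. A given sample containing $0$, $1$ or $2$ of the larger units has probability $3/784$, $8/784$ or $21/784$. Formula (\ref{G2}) reads $G_{ij}=1+q_iq_j(1-q_l/2)$, where $l$ is the third sampled unit. The relative biases are as follows.

\begin{center}
\begin{tabular}{cccc}
\hline
$(\pi_i,\pi_j)$ & Product weights, $\delta_{ij}$ & Formula (\ref{G2}), $b_{ij}$ & $b_{ij}/\delta_{ij}$\\
\hline
$(1/2,1/2)$ & $1/7$ & $1/112$ & $1/16$\\
$(1/2,1/4)$ & $3/14$ & $9/448$ & $3/32$\\
$(1/4,1/4)$ & $15/49$ & $123/3136$ & $41/320$\\
\hline
\end{tabular}
\end{center}

\noindent Theorem \ref{thm1} bounds the last column by $1/4$. For $n=100$ and $\beta\le1/2$, the bound is below $2\times10^{-30}$.

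\subsection*{Example 4.2: sample variance}

Let $h=(x-y)^2/2$, and let $T_n$ and $\bar y$ be the unweighted sample variance and mean. The ordinary jackknife pseudo-values are
\[
\hat v_i=\{n(y_i-\bar y)^2-T_n\}/(n-2).
\]
Without auxiliary information, the flat-prior posterior of Shang and Chen (2023b) has its mode at $\hat V_H=\sum_{i\in s}d_i\hat v_i/\sum_{i\in s}d_i$.

Suppose that half of the units have $(y_i,\pi_i)=(1,3f/2)$ and the others have $(0,f/2)$, and let $n\to\infty$. Since $\Pi_{ij}\le\pi_i\pi_j$, the variance of $\bar y$ is at most $1/n$, so $\bar y\to3/4$ in probability. Hence
\[
\hat V_H\to\tfrac12\big(\tfrac14\big)^2+\tfrac12\big(\tfrac34\big)^2=\tfrac5{16},\qquad\text{whereas}\qquad\theta\to\tfrac14 .
\]
Weighting the ordinary pseudo-values thus leaves an error of $25\%$ in the limit. The relative bias of $\hat\theta$ is at most $(3f/2)^{n-1}$.

\section{Application to variance estimation and pseudo-values}

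The effective sample size in a pseudo-empirical likelihood requires a design variance (Rao and Wu, 2010). Under any fixed-size design, the variance of $\sum_{i\in s}d_iy_i$ is given by the Sen--Yates--Grundy formula
\[
V_p=\sum_{i<j}(\pi_i\pi_j-\Pi_{ij})(d_iy_i-d_jy_j)^2 .
\]
Consider the nonnegative sample-only estimator
\[
\hat V=\sum_{i<j,\ i,j\in s}\{G_{ij}(s)-1\}(d_iy_i-d_jy_j)^2 .
\]
The coefficient of a pair has expectation $\pi_i\pi_j(\delta_{ij}-b_{ij})$. Under Rao--Sampford sampling, Theorem \ref{thm1} therefore gives
\[
(1-\beta^{n-1})V_p\le E_p\hat V\le V_p\qquad\text{for every population.}
\]
With $G^*_{ij}$ and $p^*$ from Theorem \ref{thm3} for $m=2$, the estimator is exactly unbiased by (\ref{exact}). It remains nonnegative if $\kappa$ is small enough, because $G_{ij}-1\ge(1-\bar\beta)^2/(n-1)$ by (\ref{G2}), while $\eta\le C\kappa/n^2$ by (\ref{small}) below.

For a kernel of degree $m$, apply Theorem \ref{thm3} with $2m$ in place of $m$. In the sums below, $J$ and $J'$ have size $m$. By (\ref{exact}),
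\[
(\hat\theta^*)^2-\binom Nm^{-2}\sum_{J,J'\subset s}G^*_{J\cup J'}(s)\,d^{J\cup J'}h_Jh_{J'}
\]
is exactly unbiased for the variance of $\hat\theta^*$. Next, let $\theta^{(-i)}$ be the parameter of $U\setminus\{i\}$. The population pseudo-values $v_i=N\theta-(N-1)\theta^{(-i)}$ have mean $\theta$, and $v_i=\sum_J\alpha_{iJ}h_J$ with
\[
\alpha_{iJ}=N\binom Nm^{-1}-(N-1)\binom{N-1}m^{-1}\one(i\notin J).
\]
Again by (\ref{exact}), the sample-only pseudo-values
\[
\hat v_i^*=\sum_{J\subset s}\alpha_{iJ}\,G^*_{J\cup\{i\}}(s)\,d^{J\setminus\{i\}}h_J
\]
satisfy $E_{p^*}(\hat v_i^*\mid i\in s)=v_i$. The estimating function $\sum_{i\in s}d_i(\hat v_i^*-\theta)$, on which a jackknife pseudo-empirical likelihood would be built, then has mean exactly zero.

\section{Conclusion}

Under Rao--Sampford sampling, the sampled design weights allow a $U$-statistic to be estimated with exponentially small bias, and no faster rate is possible. The remaining bias can be removed by releasing $m-1$ further weights or by an exponentially small change of the design.

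Several questions remain. We have not determined the exact base of the minimax rate or the best value of $\kappa$, and we give no efficient algorithm for drawing from $p^*$. The results concern basic design weights and do not cover calibration weights. The coverage of posteriors built from $\hat v_i^*$ is not studied here.

\appendix
\section{Proofs}

For $A\subset U$ put
\[
e_j(A)=\sum_{T\subset A,\,|T|=j}\lambda^T,\qquad
M_j(A)=\sum_{T\subset A,\,|T|=j}\pi(A\setminus T)\lambda^T,\qquad M_{-1}(A)=0 .
\]
Since $q_l\lambda_l=\pi_l$ and $\pi(A\setminus T)=q(T)+\pi(A)-|T|$,
\begin{equation}\label{rec}
\sum_{T\subset A,\,|T|=j}q(T)\lambda^T=M_{j-1}(A),\qquad
M_j(A)=M_{j-1}(A)+\{\pi(A)-j\}e_j(A).
\end{equation}
For a fixed $J$ of size $m$, write $k=n-m$, $\mu=n-\pi(J)$, $e_j=e_j(U\setminus J)$ and $M_j=M_j(U\setminus J)$. Let the random set $L$ contain each $j\in J$ independently with probability $\pi_j$, and put
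\[
X=|L|,\qquad c_r=E(r-X)_+=[z^{r-1}]F_J(z).
\]
The $c_r$ are nonnegative and nondecreasing in $r$, and $c_m=m-\pi(J)$.

Formulas for joint inclusion probabilities go back to Sampford (1967), and $\delta_J\ge0$ also follows from Br\"and\'en and Jonasson (2012). We need the following form.

\begin{lem}\label{lemZ}
For $s=J\cup T$, with $T\subset U\setminus J$ and $|T|=k$, we have $p(s)/\pi^J=\{\mu-\pi(T)\}\lambda^T/(q^JZ)$. Furthermore,
\[
q^JZ=M_k+\sum_{r=1}^{m-1}c_re_{n-r},\qquad
\delta_J=\frac1{q^JZ}\sum_{r=1}^{m-1}c_re_{n-r}.
\]
\end{lem}

\begin{proof}
The first assertion follows from $q(s)=\mu-\pi(T)$, and it gives $\Pi_J/\pi^J=M_k/(q^JZ)$. Splitting each sample into its parts inside and outside $J$ and using (\ref{rec}), we get
\[
q^JZ=E\{M_{n-X-1}+q(L)e_{n-X}\}.
\]
Applying (\ref{rec}) to $U\setminus J$ and to $J$ gives, respectively,
\begin{align*}
M_{n-X-1}&=M_{k-1}+\sum_{r=X+1}^m\{r-\pi(J)\}e_{n-r},\\
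E\{q(L)\one(X=r)\}&=q^JM_{r-1}(J)=E[\{\pi(J)-X\}\one(X<r)].
\end{align*}
Hence $q^JZ=M_{k-1}+\sum_{r=1}^mc_re_{n-r}$. Finally, $M_{k-1}+c_me_k=M_k$ because $c_m=\mu-k$.
\end{proof}

For power series, write $P\ll Q$ if each coefficient of $P$ is bounded in modulus by the corresponding coefficient of $Q$. Put $\chi_l=e^{tzq_l}\xi_l(t,z)$.

\begin{lem}\label{lemxi}
We have $\xi_l(1,z)\ll\pi_le^z$. For $0\le t\le1$ and $|z|=1/4$, we have $|\chi_l|\le e^{-tq_l/2}$ and $|1-\chi_l|\le2t$.
\end{lem}

\begin{proof}
Write $\xi_l=1-tq_l\varphi(tz\pi_l)$, where $\varphi(u)=(e^u-1)/u$. Then
\[
\xi_l(1,z)=\pi_l-q_l\sum_{a\ge1}\frac{(z\pi_l)^a}{(a+1)!},
\]
which proves the first claim. For $|u|\le1/4$ we have $|\varphi(u)-1|\le1/4$. Thus $|\xi_l|\le1-3tq_l/4\le e^{-3tq_l/4}$, while $|e^{tzq_l}|\le e^{tq_l/4}$. Also
\[
|1-\chi_l|\le|1-e^{tzq_l}|+e^{1/4}|1-\xi_l|\le\big(\tfrac5{16}+\tfrac54e^{1/4}\big)t\le2t.\qedhere
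\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Lemma \ref{lemZ} and $\Pi_J>0$ give $0\le\delta_J<1$. Below, $T$ ranges over subsets of $U\setminus J$. Define
\[
\psi_l(t,z)=(1+z\lambda_l)e^{-tz\pi_l}-1=z\lambda_le^{-tz\pi_l}\xi_l(t,z).
\]
Since $\partial_t\psi_l=-z\pi_l(1+\psi_l)$,
\[
\partial_t\big(e^{tz\mu}\psi^T\big)=ze^{tz\mu}\Big[\{\mu-\pi(T)\}\psi^T-\sum_{l\in T}\pi_l\psi^{T\setminus\{l\}}\Big].
\]
The second term summed over $|T|=j$ cancels the first term summed over $|T|=j-1$. Summing over $|T|\le k$ and integrating over $t\in[0,1]$ therefore gives
\begin{equation}\label{tele}
e^{z\mu}\sum_{|T|\le k}\psi^T(1,z)-\sum_{j\le k}e_jz^j
=z^{k+1}\sum_{|T|=k}\{\mu-\pi(T)\}\lambda^TH_J(J\cup T,z).
\end{equation}
The unrestricted sum satisfies
\[
e^{z\mu}\sum_T\psi^T(1,z)=\prod_{l\notin J}(1+z\lambda_l)=\sum_je_jz^j .
\]
For $1\le r\le m-1$, the coefficient of $z^{n-r}$ in (\ref{tele}) thus yields
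\[
\sum_{|T|=k}\{\mu-\pi(T)\}\lambda^T[z^{m-1-r}]H_J(J\cup T,z)
=e_{n-r}-[z^{n-r}]\,e^{z\mu}\sum_{|T|>k}\psi^T(1,z).
\]
Now $G_J=1+\sum_{r=1}^{m-1}c_r[z^{m-1-r}]H_J$. By Lemma \ref{lemZ},
\begin{equation}\label{bias}
b_J=\frac1{q^JZ}\sum_{r=1}^{m-1}c_r\,[z^{n-r}]\,e^{z\mu}\sum_{|T|>k}\psi^T(1,z).
\end{equation}
Only sets with $|T|=n-r'$ and $r\le r'\le m-1$ contribute to the $r$th term. For these, Lemma \ref{lemxi} gives
\[
e^{z\mu}\psi^T(1,z)=z^{|T|}\lambda^Te^{z\{\mu-\pi(T)\}}\xi^T(1,z)\ll z^{|T|}\lambda^T\beta^{n-m+1}e^{2nz}.
\]
Using $c_r\le c_{r'}$, we obtain
\[
|b_J|\le\frac{\beta^{n-m+1}}{q^JZ}\sum_{r'=1}^{m-1}c_{r'}e_{n-r'}\sum_{a=0}^{m-2}\frac{(2n)^a}{a!}\le\eta\,\delta_J .
\]
For $m=2$, formula (\ref{bias}) reads $b_J=Z^{-1}\sum_{|T|=n-1}\lambda^T\pi^T$, which is nonnegative.

For the last assertion, write
\begin{equation}\label{chi}
G_J(s)-1=\int_0^1[z^{m-2}]\,F_J(z)e^{tzq(J)}\chi^{s\setminus J}\,dt .
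\end{equation}
On $|z|=1/4$ we have $|F_J|\le16/9$. Cauchy's estimate and Lemma \ref{lemxi} give
\[
|G_J(s)-1|\le4^{m-2}\cdot\frac{16}9e^{m/4}\cdot\frac2{q(s\setminus J)}\le\frac{6^m}{q(s\setminus J)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The argument compares degrees, in the spirit of Halmos (1946). Let $B$ be the largest absolute bias of $\tilde\theta$ over the stated populations. Take $J=\{1,\dots,m\}$. For $\sigma\in\{0,1\}^m$, let $y^\sigma$ have entries $a_j^{\sigma_j}$ on $J$ and $a_1^0$ elsewhere. Let $W$ be the alternating sum over $\sigma$, as in (C1), of $\tilde\theta$ evaluated at $y^\sigma$. Then $W$ depends only on $s$ and $(\pi_i)_{i\in s}$, and it vanishes unless $J\subset s$. The same alternating sum of $\theta$ is $D'=D/\binom Nm$. Hence
\begin{equation}\label{low}
\Big|\sum_{s\supset J}q(s)\lambda^sW-D'Z\Big|\le2^mBZ .
\end{equation}

Choose $n-1$ disjoint groups $A_1,\dots,A_{n-1}$ in $U\setminus J$, each of $2g$ units, where
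\[
g=\Big\lfloor\frac{N-m}{2n-2}\Big\rfloor\ge\frac{N-m}{4n}\ge\frac1{6f}.
\]
For $\epsilon\in\{0,1\}^{n-1}$, give probability $f$ to every unit, except that when $\epsilon_a=1$ half of $A_a$ receives $f/2$ and the other half $3f/2$. Changing $\epsilon_a$ from $0$ to $1$ preserves $\pi(A_a)$ and increases $\lambda(A_a)$ by
\[
\tau=\frac{gf^2/2}{(1-f/2)(1-f)(1-3f/2)}\ge\frac f{12(1-3f/2)} .
\]

Let $\Delta$ be the mixed difference in all $n-1$ coordinates of $\epsilon$. A sample containing $J$ meets at most $n-m\le n-2$ groups, so $\Delta$ annihilates the sum in (\ref{low}). On the other hand, (\ref{rec}) gives $Z=\sum_{|R|=n-1}\{n-\pi(R)\}\lambda^R$. Only sets $R$ with one unit in each group survive $\Delta$. Since $\pi_l\lambda_l=\lambda_l-\pi_l$, their total contribution to $Z$ is
\[
n\prod_a\lambda(A_a)-\sum_a\{\lambda(A_a)-\pi(A_a)\}\prod_{b\ne a}\lambda(A_b).
\]
Therefore $\Delta Z=n\tau^{n-1}-(n-1)\tau^{n-1}=\tau^{n-1}$. For every $\epsilon$,
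\[
Z\le\frac{n\,\lambda(U)^{n-1}}{(n-1)!}\le n\Big(\frac e{1-3f/2}\Big)^{n-1}.
\]
It follows from (\ref{low}) that $|D'|\tau^{n-1}\le2^{m+n-1}B\max_\epsilon Z$. This proves the bound, because $24e<66$.

Suppose that $m-2$ extra weights are observed. The sum in (\ref{low}) is then also averaged over the extra set, with probabilities that do not depend on $\epsilon$. Each term still involves at most $n-2$ groups, so the same proof applies.

Finally, let $R$ be a simple random sample of $m-1$ units from $U\setminus s$. In (\ref{est}), replace $G_J$ by
\[
1+\frac1{q(s)}\sum_{a=1}^{m-1}c_{m-a}\,\frac{\binom{N-n}a}{\binom{m-1}a\binom{k+a}a}\,e_a(R).
\]
Given $s$, the mean of $e_a(R)$ is $e_a(U\setminus s)\binom{m-1}a/\binom{N-n}a$. Also
\[
\sum_{T\subset U\setminus J,\,|T|=k}\lambda^Te_a\big(U\setminus(J\cup T)\big)=\binom{k+a}ae_{k+a}.
\]
By Lemma \ref{lemZ}, the relative bias of these weights is zero for every $J$.
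\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Throughout, $C$ denotes constants depending only on $m$ and $\bar\beta$, and $\kappa$ is taken small in terms of them. Under (C2),
\begin{equation}\label{small}
n^m\eta\le\kappa\,n^{m+1}(2n+1)^{m-2}\bar\beta^{\,n-m}\le C\kappa .
\end{equation}
Every sample satisfies $\pi(U\setminus s)=q(s)\ge n(1-\bar\beta)\ge2m\beta$, so in particular $N\ge n+m$.

We first adjust the weights so that (\ref{exact}) forces the correct inclusion probabilities. We then solve (\ref{exact}) by averaging corrections supported on sets of $n+m$ units. Averaging local corrections is a known device in fractional clique decomposition; see Barber et al.\ (2017).

\medskip
\noindent\emph{Step 1: a relation between successive degrees.}
Let $I\subset s$ with $1\le r=|I|\le m-1$. We have $\partial_t\xi_l=z\pi_l\xi_l-(q_l+\pi_lz)$ and $q(s)+\pi(s\setminus I)=n-\pi(I)$. Differentiating $e^{tzq(s)}\xi^{s\setminus I}$ in $t$ and integrating over $[0,1]$ gives
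\[
e^{zq(s)}\xi^{s\setminus I}(1,z)-1
=z\{n-\pi(I)\}H_I-\sum_{j\in s\setminus I}(q_j+\pi_jz)H_{I\cup\{j\}} .
\]
Multiply by $F_I$ and take the coefficient of $z^{r-1}$. Since $[z^{r-1}]F_I=r-\pi(I)$, we obtain
\begin{equation}\label{step}
\sum_{j\in s\setminus I}G_{I\cup\{j\}}=\{n-\pi(I)\}G_I-\rho_I,\qquad
\rho_I=[z^{r-1}]\,F_Ie^{zq(s)}\xi^{s\setminus I}(1,z).
\end{equation}
As $F_I\ll(1-z)^{-2}e^{rz}$, Lemma \ref{lemxi} gives
\[
|\rho_I|\le\beta^{n-r}[z^{r-1}](1-z)^{-2}e^{2nz}\le C\eta .
\]

\medskip
\noindent\emph{Step 2: the weights $G_J^*$.}
For $|J|=m$ and $i\in J$, put
\[
w_i(J)=\sum\prod_{r=1}^{m-1}\frac1{n-\pi(I_r)},
\]
where the sum is over chains $\{i\}=I_1\subset\dots\subset I_m=J$ with $|I_r|=r$. Because $\sum_{j\notin I}\pi^{I\cup\{j\}}=\{n-\pi(I)\}\pi^I$,
\begin{equation}\label{pop}
\sum_{J\ni i}w_i(J)\pi^J=\pi_i .
\end{equation}
Iterating (\ref{step}) from $G_{\{i\}}=1$, and using $n-\pi(I)\ge|s\setminus I|\ge1$, we find
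\[
\sum_{J:\,i\in J\subset s}w_i(J)G_J(s)=1-\varepsilon_i,\qquad|\varepsilon_i|\le C\eta .
\]

Define a matrix indexed by $s$ by $K_{ij}=\sum_{J:\,\{i,j\}\subset J\subset s}w_i(J)$. Replacing each $w_i(J)$ by $w^0=(m-1)!/n^{m-1}$ gives
\[
K^0=w^0\binom{n-2}{m-1}\mathrm{Id}+w^0\binom{n-2}{m-2}\one\one^{\mathrm T}.
\]
Since $n>m$, the first coefficient is $\prod_{u=2}^m(1-u/n)\ge(m+1)^{1-m}$. In the maximum row sum norm, $K^0$ has norm at most $m$ and its inverse has norm at most $2(m+1)^{m-1}$. Also $|w_i(J)/w^0-1|\le C\beta/n\le C\kappa$. For small $\kappa$, the matrix $K$ therefore has an inverse of norm at most $C$.

Put $x=K^{-1}\varepsilon$ and $G_J^*(s)=G_J(s)+x(J)$ for $|J|=m$. These weights depend only on $(\pi_i)_{i\in s}$. They satisfy $|G_J^*-G_J|\le C\eta$ and
\begin{equation}\label{cal}
\sum_{J:\,i\in J\subset s}w_i(J)G_J^*(s)=1\qquad\text{for every }i\in s .
\end{equation}

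\medskip
\noindent\emph{Step 3: inversion on $n+m$ units.}
Fix $V\subset U$ with $|V|=n+m$, and consider functions of an $n$-subset $s$ of $V$. In this step and the next, $J$ and $J'$ have size $m$. For subsets $I$ and $L$ of $V$ of size at most $m$,
\begin{align*}
\one(I\subset s)&=\binom{n-|I|}{m-|I|}^{-1}\sum_{J:\,I\subset J\subset V}\one(J\subset s),\\
\one(L\cap s=\emptyset)&=\sum_{I\subset L}(-1)^{|I|}\one(I\subset s).
\end{align*}
When $|L|=m$, the latter is the indicator of the single sample $V\setminus L$. The functions $\one(J\subset s)$ therefore span the space, and by counting they form a basis; this is a case of Gottlieb (1966). Let $\|\cdot\|$ be the sum of the absolute coefficients in this basis.

The two formulas give $\|\one(L\cap s=\emptyset)\|\le C$. This also holds for $|L|>m$, when the function is zero. It follows that every function $\phi$ satisfies
\begin{equation}\label{norms}
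\max|\phi|\le\|\phi\|\le Cn^m\max|\phi| .
\end{equation}
Expanding $\one(J\subset s)=\sum_{I\subset J}(-1)^{|I|}\one(I\cap s=\emptyset)$ also gives
\begin{equation}\label{prod}
\|\one(J\subset s)\one(L\cap s=\emptyset)\|\le C .
\end{equation}

We claim that there is a number $\gamma\in[1,C]$ such that
\begin{equation}\label{claim}
\|\one(J\subset s)\{G_J^*(s)-\gamma\}\|\le1/2\qquad\text{for all }J\subset V .
\end{equation}
By (\ref{norms}) and (\ref{small}), the contribution of $G_J^*-G_J$ is at most $C\kappa\le1/4$. It remains to bound the contribution of $G_J-\gamma$ by $1/4$. For $J\subset s\subset V$,
\[
\chi^{s\setminus J}=\prod_{l\in V\setminus J}\{\chi_l+(1-\chi_l)\one(l\notin s)\}
=\sum_{\substack{L\subset V\setminus J\\|L|\le m}}(1-\chi)^L\chi^{V\setminus(J\cup L)}\one(L\cap s=\emptyset).
\]
Insert this into (\ref{chi}). There are at most $n^a$ sets $L$ of size $a$. Cauchy's estimate, Lemma \ref{lemxi} and (\ref{prod}) give
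\[
\|\one(J\subset s)(G_J-1)\|\le C\sum_{a=0}^mn^a\int_0^1(2t)^ae^{-t(n-m)(1-\bar\beta)/2}\,dt\le\frac Cn .
\]
Thus $\gamma=1$ works for all $n\ge n_0$, where $n_0$ depends only on $m$ and $\bar\beta$. For each of the finitely many $n$ with $m<n<n_0$, let $\gamma$ be the value of the polynomial $G_J$ when all $\pi_i$ are zero:
\[
\gamma=1+[z^{m-2}](1-z)^{-2}\int_0^1e^{tzn}(1-t)^{n-m}\,dt\ge1 .
\]
Then $|G_J-\gamma|\le C\beta\le C\kappa n_0$, and (\ref{norms}) proves (\ref{claim}) for small $\kappa$. In particular, $1/2\le G_J^*\le C$.

By (\ref{claim}), the linear map sending $\one(J\subset s)$ to $\one(J\subset s)G_J^*(s)$ is within $1/2$ of $\gamma\,\mathrm{Id}$ in operator norm. It has an inverse of norm at most $2$. Applying the inverse to the indicator of a sample $s_0\subset V$ gives numbers $u_V(s_0,J)$ with
\[
\sum_{J\subset V}u_V(s_0,J)\one(J\subset s)G_J^*(s)=\one(s=s_0),\qquad
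\sum_{J\subset V}|u_V(s_0,J)|\le C .
\]
A left inverse of a square matrix is also a right inverse. Hence, for $J,J'\subset V$,
\begin{equation}\label{inv}
\sum_{s:\,J\subset s\subset V}G_J^*(s)\,u_V(s,J')=\one(J=J').
\end{equation}

\medskip
\noindent\emph{Step 4: the design $p^*$.}
Put $R_J=\pi^J-\sum_{s\supset J}p(s)G_J^*(s)$. Theorem \ref{thm1} and Step 2 give $|R_J|\le C\eta\pi^J\le\pi^J/2$. Since $G_J^*\le C$, it follows that $\pi^J\le C\Pi_J$, and so
\begin{equation}\label{res}
|R_J|\le C\eta\,\Pi_J .
\end{equation}
For a sample $s'$, let $Q(s')$ be the sum of $\pi^L$ over the $m$-subsets $L$ of $U\setminus s'$. Then
\[
Q(s')\ge\{q(s')-m\beta\}^m/m!\ge n^m/C .
\]
For $V\supset J$ with $|V|=n+m$, define
\[
\nu_J(V)=\sum_{s':\,J\subset s'\subset V}p(s')\frac{\pi^{V\setminus s'}}{Q(s')},
\qquad\text{so that}\qquad\sum_{V\supset J}\nu_J(V)=\Pi_J .
\]
For any two samples $s,s'\subset V$,
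\[
p(s')\pi^{V\setminus s'}\le n\lambda^V/Z\le p(s)\lambda^{V\setminus s}/(1-\bar\beta).
\]
The sum defining $\nu_J(V)$ has $\binom nm$ terms. Therefore $\nu_J(V)\le Cp(s)\lambda^{V\setminus s}$ for every sample $s\subset V$. Now set
\[
p^*(s)=p(s)+\sum_{V\supset s}\ \sum_{J\subset V}u_V(s,J)\,\nu_J(V)\,\frac{R_J}{\Pi_J}.
\]
By (\ref{res}) and $\lambda(U)\le n/(1-\bar\beta)$,
\[
|p^*(s)-p(s)|\le C\eta\,p(s)\sum_{V\supset s}\lambda^{V\setminus s}\le Cn^m\eta\,p(s).
\]
Thus $p^*>0$ by (\ref{small}). By (\ref{inv}),
\[
\sum_{s\supset J}p^*(s)G_J^*(s)=\pi^J-R_J+\frac{R_J}{\Pi_J}\sum_{V\supset J}\nu_J(V)=\pi^J,
\]
which is (\ref{exact}) for $|J|=m$. Combining this with (\ref{cal}) and (\ref{pop}) gives
\[
\sum_{s\ni i}p^*(s)=\sum_{J\ni i}w_i(J)\sum_{s\supset J}p^*(s)G_J^*(s)=\pi_i .
\]
Summing over $i$ shows that $p^*$ has total mass one. So $p^*$ is a design with the required inclusion probabilities.

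For $1\le|I|<m$, define recursively
\[
G_I^*(s)=\frac1{n-\pi(I)}\sum_{j\in s\setminus I}G^*_{I\cup\{j\}}(s).
\]
Positivity and (\ref{exact}) pass from size $|I|+1$ to size $|I|$. By (\ref{step}), so does the bound $|G_I^*-G_I|\le C\eta$. This proves (a).

\medskip
\noindent\emph{Step 5: the case $n=m$.}
Suppose that a sample-only estimator is unbiased under designs $p_\pi$. Form the alternating sum $W$ from the proof of Theorem \ref{thm2} for an arbitrary $m$-set $J$. The only sample containing $J$ is $J$ itself, so $p_\pi(J)W=D'\ne0$. Thus $p_\pi(J)$ depends only on $J$ and $(\pi_i)_{i\in J}$.

Start from $\pi\equiv f=n/N$, and change $(\pi_i,\pi_j)$ to $(2f-\epsilon,\epsilon)$ with $0<\epsilon<f$. The probability that the sample avoids both units is unchanged. For both vectors it equals $1-2f$ plus the joint inclusion probability of $i$ and $j$, and for the second vector that joint probability is at most $\epsilon$. Letting $\epsilon\to0$ shows that every pair has joint inclusion probability zero when $\pi\equiv f$. This is impossible for $n\ge2$, which proves (b).
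\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Asok, C. and Sukhatme, B. V. (1976). On Sampford's procedure of unequal probability sampling without replacement. \emph{J. Amer. Statist. Assoc.} 71, 912--918.

Barber, B., K\"uhn, D., Lo, A., Montgomery, R. and Osthus, D. (2017). Fractional clique decompositions of dense graphs and hypergraphs. \emph{J. Combin. Theory B} 127, 148--186.

Berger, Y. G. (1998). Rate of convergence for asymptotic variance of the Horvitz--Thompson estimator. \emph{J. Statist. Plann. Inference} 74, 149--168.

Br\"and\'en, P. and Jonasson, J. (2012). Negative dependence in sampling. \emph{Scand. J. Statist.} 39, 830--838.

Brewer, K. R. W. and Donadio, M. E. (2003). The high entropy variance of the Horvitz--Thompson estimator. \emph{Surv. Methodol.} 29, 189--196.

Cheng, Y. and Zhao, Y. (2019). Bayesian jackknife empirical likelihood. \emph{Biometrika} 106, 981--988.

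Davy, L., Cl\'emen\c{c}on, S. and Laclau, C. (2026). Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345.

Deville, J.-C. (1999). Variance estimation for complex statistics and estimators: linearization and residual techniques. \emph{Surv. Methodol.} 25, 193--203.

Gottlieb, D. H. (1966). A certain class of incidence matrices. \emph{Proc. Amer. Math. Soc.} 17, 1233--1237.

H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Ann. Math. Statist.} 35, 1491--1523.

Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17, 34--43.

Hartley, H. O. and Rao, J. N. K. (1962). Sampling with unequal probabilities and without replacement. \emph{Ann. Math. Statist.} 33, 350--374.

Haziza, D., Mecatti, F. and Rao, J. N. K. (2008). Evaluation of some approximate variance estimators under the Rao--Sampford unequal probability sampling design. \emph{Metron} 66, 91--108.

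Jing, B.-Y., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. \emph{J. Amer. Statist. Assoc.} 104, 1224--1232.

Matei, A. and Till\'e, Y. (2005). Evaluation of variance approximations and estimators in maximum entropy sampling with unequal probability and fixed sample size. \emph{J. Off. Statist.} 21, 543--570.

Midzuno, H. (1952). On the sampling system with probability proportionate to sum of sizes. \emph{Ann. Inst. Statist. Math.} 3, 99--107.

Murthy, M. N. (1957). Ordered and unordered estimators in sampling without replacement. \emph{Sankhy\=a} 18, 379--390.

Owen, G. (1972). Multilinear extensions of games. \emph{Management Sci.} 18, P64--P79.

Raj, D. (1956). Some estimators in sampling with varying probabilities without replacement. \emph{J. Amer. Statist. Assoc.} 51, 269--284.

Rao, J. N. K. (1965). On two simple schemes of unequal probability sampling without replacement. \emph{J. Indian Statist. Assoc.} 3, 173--180.

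Rao, J. N. K. and Wu, C. (2010). Bayesian pseudo-empirical-likelihood intervals for complex surveys. \emph{J. R. Statist. Soc. B} 72, 533--544.

Sampford, M. R. (1967). On sampling without replacement with unequal probabilities of selection. \emph{Biometrika} 54, 499--513.

Shang, M. and Chen, X. (2023a). Jackknife empirical likelihood with complex surveys. arXiv:2303.09737.

Shang, M. and Chen, X. (2023b). Bayesian jackknife empirical likelihood with complex surveys. arXiv:2309.06781.

Ting, D. (2017). Adaptive threshold sampling. arXiv:1708.04970.
\par}

\end{document}
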